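# No Kolmogorov–Arnold Theorem for Certified or Monotone Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Kolmogorov–Arnold theorem, a network of fixed size computes every continuous function of $m$ variables if its univariate activations can be chosen freely. We prove that this fails once the network must be certified by interval analysis, or must be monotone by construction. Already for one smooth function of two variables, accuracy $\delta$ requires size $\Omega(\log\log(1/\delta))$, whatever the activations. Size polylogarithmic in $1/\delta$ suffices to certify every Lipschitz function. We also construct, for each $m\ge3$, a smooth monotone function of $m$ variables that is not a finite composition of monotone functions of fewer variables. This answers the monotone version of Hilbert's 13th problem posed by Filmus, Hrubeš and Lauria.

## 1 Introduction

Kolmogorov (1957) and Arnold (1957) showed that every continuous function on a cube is a composition of univariate functions and a fixed number of additions. For two variables, nine additions suffice. This theorem motivates Kolmogorov–Arnold networks, or KANs (Liu et al., 2024). It also underlies the results that networks with a fixed number of neurons and a suitable activation reach any accuracy (Maiorov & Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022).

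Many applications need a guarantee as well as accuracy. Robustness is often certified by propagating intervals through the network (Mirman et al., 2018; Gowal et al., 2018). Monotonicity is often enforced by making every component monotone, as in monotone KANs (Polo-Molina et al., 2024). Universal approximation by networks of growing size survives both requirements (Baader et al., 2020; Daniels & Velikova, 2010). *Does the Kolmogorov–Arnold theorem survive them too?*

We show that it does not. Let $\Gamma=[-1,1]^m$. The *size* of a KAN is its number of binary additions, and $n^\sharp(B)$ is the result of propagating a box $B$ through a network $n$. Adopting the criterion of Baader et al. (2020), we say that $n$ *$\delta$-certifies* $f$ if, for every box $B\subseteq\Gamma$,

$$[l+\delta,u-\delta]\subseteq n^\sharp(B)\subseteq[l-\delta,u+\delta],\qquad l=\min f(B),\quad u=\max f(B).\tag{1}$$

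**Theorem 1.1 (Size of certified and monotone KANs).** Let $m\ge2$ and $0<\delta<\frac12$.

1. Every 1-Lipschitz $f\colon\Gamma\to\mathbb R$ is $\delta$-certified by a KAN of size at most $(4m-1)\lceil\log(6/\delta)\rceil^{2m-1}$.
2. There is a monotone, 1-Lipschitz, $C^\infty$ function $f$, independent of $\delta$, with the following two properties. Every KAN that $\delta$-certifies $f$ has size at least $\frac1{12}\log\log\frac1\delta-\frac12$. Every monotone KAN within $\delta$ of $f$ on $\Gamma$ has size at least $\frac12\log\log\frac1\delta-2$.

The obstruction is not specific to addition. Filmus et al. (2016) asked whether every monotone real function is a composition of monotone functions of two variables. The answer is no, and no other fixed number of variables suffices.

**Theorem 1.2 (Monotone version of Hilbert's 13th problem).** For every $m\ge3$, there is a monotone $C^\infty$ function $f\colon\mathbb R^m\to\mathbb R$ that is not a finite composition of monotone functions of $m-1$ variables, continuous or not. Moreover, for every $s$ there is $\delta>0$ such that no monotone $(m-1)$-ary network of size $s$ is within $\delta$ of $f$ on $\Gamma$, and no continuous $(m-1)$-ary network of size $s$ $\delta$-certifies $f$.

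**Consequences for learnable activations.** An unconstrained KAN of fixed shape can be made arbitrarily accurate by refining its splines. For a certified or monotone KAN, refinement alone can stall at a positive error, and the graph has to grow. The same holds for multilayer perceptrons: no continuous activation makes a fixed architecture a certified universal approximator.

**Scope of the result.** We settle whether bounded size suffices. The exact growth rate, between the two bounds of Theorem 1.1, remains open. The upper bound counts nodes, not spline parameters. The certification lower bounds concern interval analysis and do not cover stronger verifiers.

**Why the classical theorem does not apply.** On $[1,2]^2$, the KANs $\frac14(x+y)^2-\frac14(x-y)^2$ and $\exp(\ln x+\ln y)$ both compute $xy$. Interval analysis returns $[\frac34,4]$ for the first and the true range $[1,4]$ for the second. The first relies on a cancellation that intervals cannot see, and Kolmogorov's construction gives no control over such cancellations. Here a better representation happens to exist. Theorem 1.1 shows that in general none of bounded size does, even approximately.

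## 2 Related work

Baader et al. (2020) proved that ReLU networks can satisfy (1) for every continuous $f$. Their key idea is to cut the range of $f$ into thin slices. Each slice saturates outside its own band, so what happens in one slice does not disturb the others. Our Lemma 4.6 uses a similar sum of slices, and our upper bound uses their family of boxes. Wang et al. (2022) extended their theorem to squashable activations. For Lipschitz targets in fixed dimension, both constructions use polynomially many neurons in $1/\delta$. Mirman et al. (2022) and Baader et al. (2024) showed that *exact* analysis can be impossible for ReLU networks. Those results do not apply to freely chosen activations.

**Superposition theorems.** Vitushkin (1954) showed that superposition theorems fail if the components must be as smooth as the target. Girosi and Poggio (1989) discussed the consequences for learning. Our lower bounds assume no smoothness of the components. Ismailov (2026) characterizes the edge functions for which KANs of unbounded size are universal.

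**Monotone networks and circuits.** Universality of monotone networks was studied by Sill (1997), Daniels and Velikova (2010), Mikulincer and Reichman (2022), and Sartor et al. (2025). Lower bounds for circuits with arbitrary monotone real gates (Pudlák, 1997) grow with the number of Boolean inputs, so they do not address a fixed number of real inputs.

The closest work is that of Hrubeš and Pudlák (2018), who partially answered the question of Filmus et al. In a circuit with $r$ Boolean inputs, they simulate a $k$-ary monotone gate by $O(r^{k-2})$ binary monotone gates, or by $O(r^{k-1})$ additions and unary monotone gates. Our Lemma 4.8 is a form of the latter bound. To our knowledge, no lower bound tending to infinity was known for a fixed number of variables.

Three further ideas come from elsewhere. Gate elimination is a classical method in circuit complexity. The four-term cycle in Lemma 4.3 is a cancellation condition of the kind used in conjoint measurement (Luce & Tukey, 1964). Lemma 4.7 is a real-valued analogue of the reduction from hazard-free to monotone circuits by Ikenmeyer et al. (2019).

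## 3 Background

Vectors are compared coordinatewise, and *monotone* means nondecreasing. Lipschitz constants refer to the $\ell_\infty$ norm, $\log$ has base 2, and $\mathbf 1=(1,\dots,1)$.

**Networks.** A *$k$-ary network of size $s$* has input nodes $v_1=x_1,\dots,v_m=x_m$ and further nodes $v_{m+1},\dots,v_{m+s}$. Each further node applies a *gate* $G\colon\mathbb R^k\to\mathbb R$ to $k$ earlier nodes. The output is $\chi(v_i)$ for some node $v_i$ and some $\chi\colon\mathbb R\to\mathbb R$. The *first gate*, which defines $v_{m+1}$, reads only inputs.

A *KAN* is a binary network whose gates have the form $G(a,b)=\varphi(a)+\psi(b)$. A layered KAN or a multilayer perceptron with $E$ edges is a KAN of size at most $E$.

A network is *monotone* if $\chi$ and all its gates are monotone. They need not be continuous. We use two facts without further comment. A monotone function on a finite subset of $\mathbb R$ has a monotone, continuous, piecewise linear extension to $\mathbb R$. A univariate function applied to a node can be absorbed into whatever reads that node, at no cost in size.

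**Interval analysis.** Suppose that $\chi$ and all gates are continuous. Given $B=[a,b]$, input $i$ receives the interval $[a_i,b_i]$. A gate whose arguments carry $I_1,\dots,I_k$ receives its exact range $G(I_1\times\dots\times I_k)$. Applying $\chi$ to the interval of the output node gives $n^\sharp(B)$. For multilayer perceptrons this is interval bound propagation.

By induction over the nodes, each interval contains all values of its node on $B$. Also, $n^\sharp([x,x])=\{n(x)\}$, and $B\subseteq B'$ implies $n^\sharp(B)\subseteq n^\sharp(B')$. In particular, (1) implies $|n-f|\le\delta$ on $\Gamma$.

## 4 Proving the Size Bounds for Certified and Monotone Networks

For the lower bounds, we assemble a function from slices of our choice. They rest on two observations.

1. Slices do not interact, so each can hold its own copy of a hard problem, placed in a box of its own shape.
2. With suitable shapes, any first gate depends on a single coordinate in at least one slice. There it can be deleted.

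Each round of slicing therefore costs the network one gate. For the upper bound, we use the family of boxes of Baader et al., and find the relevant slice by bisection.

**Definition 4.1 (Samples and stacks).** A *sample* is a sequence $P=(p^1,\dots,p^N)$ in $\mathbb R^m$ such that the points have distinct values in each coordinate, and $p^i\le p^j$ implies $i\le j$.

- A function $n$ *sorts* $P$ if $n(p^1)<\dots<n(p^N)$.
- $P$ is *$s$-hard* for KANs, or for $k$-ary networks, if no monotone network of that kind and of size at most $s$ sorts it.
- A *copy* of $P$ is its image under $x\mapsto(\tau_1(x_1),\dots,\tau_m(x_m))$, with all $\tau_i$ strictly increasing.
- Let $P_1,\dots,P_T$ be samples that share no value in any coordinate. Suppose that for all $t<t'$, some coordinate is smaller throughout $P_t$ than throughout $P_{t'}$. Their concatenation is again a sample, called their *stack*.

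A function that sorts a stack sorts each $P_t$ inside a separate slice of its range.

For $m\ge2$, the three pairwise incomparable points
$$(2,2,\dots,2),\quad(1,3,\dots,3),\quad(3,1,\dots,1)\tag{2}$$
form a 0-hard sample, because no coordinate increases along this sequence.

**Lemma 4.2 (Deleting a gate).** Let $P$ be $s$-hard, and let $P'$ be a stack of copies of $P$. Suppose that for every monotone first gate $G$, viewed as a function of the input, there are a copy in the stack and an axis $c$ such that
$$p_c<q_c\ \Longrightarrow\ G(p)\le G(q)\qquad\text{for all }p,q\text{ in that copy}.\tag{3}$$
Then $P'$ is $(s+1)$-hard.

*Proof.* Every copy of $P$ is $s$-hard, since the maps $\tau_i$ can be absorbed into a network. So no monotone network of size at most $s$ sorts $P'$.

Consider one of size $s+1$. By (3), its first gate agrees on some copy with $\theta(x_c)$ for a monotone $\theta$. Replace that gate by $\theta(x_c)$ and absorb $\theta$. The result is a monotone network of the same kind, of size $s$, with the same values on the copy. It cannot sort the copy. ∎

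**Lemma 4.3 (Additive gates).** If $P\subset\mathbb R^2$ has $N\ge2$ points and is $s$-hard for KANs, then some sample with $4N(N-1)$ points is $(s+1)$-hard for KANs.

*Proof.* On each axis, form two blocks $u\in\{0,1\}$, each consisting of $N$ *posts* separated by $N-1$ *gaps*:
$$A^u_i=2Nu+(2i-2,\,2i-1)\quad(1\le i\le N),\qquad D^u_j=2Nu+(2j-1,\,2j)\quad(1\le j<N).$$
For every $u,v\in\{0,1\}$ and $1\le j<N$, place one copy of $P$ as follows.

- If $u=v$, the copy is *horizontal*. Its $i$-th smallest $x$-coordinate lies in $A^u_i$, and all its $y$-coordinates lie in $D^v_j$.
- If $u\ne v$, the copy is *vertical*. All its $x$-coordinates lie in $D^u_j$, and its $i$-th smallest $y$-coordinate lies in $A^v_i$.

The two orientations thus form a $2\times2$ checkerboard. Since the intervals are open, the coordinates can be chosen distinct.

Order the copies lexicographically by $(u,v,j)$. Copies with different $u$ are separated along the $x$-axis. Copies with equal $u$ and different $v$ are separated along the $y$-axis. Copies with equal $(u,v)$ are separated by their gaps. We therefore have a stack.

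A first gate that reads only one coordinate satisfies (3) on every copy. Otherwise it is $G(x,y)=\varphi(x)+\psi(y)$, with $\varphi,\psi$ monotone. Let $\alpha_u$ be the smallest increment of $\varphi$ between the endpoints of a gap of block $u$. Define $\beta_v$ in the same way from $\psi$. The chain
$$\alpha_0<\beta_0<\alpha_1<\beta_1<\alpha_0$$
is impossible. Hence either $\alpha_u\ge\beta_u$ for some $u$, or $\beta_v\ge\alpha_u$ for some $u\ne v$.

In the first case, take the horizontal copy $(u,u,j)$ whose gap attains $\beta_u$. Let $p,q$ belong to it, with $p_1<q_1$. A whole gap of block $u$ lies between $p_1$ and $q_1$, while $p_2,q_2\in D^u_j$. Thus
$$G(q)-G(p)\ge\alpha_u-\beta_u\ge0.$$

In the second case, take the vertical copy $(u,v,j)$ whose gap attains $\alpha_u$. There, $p_2<q_2$ gives $G(q)-G(p)\ge\beta_v-\alpha_u\ge0$. In both cases Lemma 4.2 applies. ∎

For general gates we use the next lemma, which finds a thin box in which one coordinate dominates. A *unit interval* is an interval $(z,z+1)$ with $z\in\mathbb Z$. The proof is in Appendix A.

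**Lemma 4.4 (A dominant coordinate).** Let $k\ge2$, $N\ge1$, and let $G\colon\mathbb R^k\to\mathbb R$ be monotone. There are an axis $c$ and unit intervals $I_1<\dots<I_N$ and $J_i$ $(i\ne c)$, all inside $[0,k(kN+1)]$, such that $G(p)\le G(q)$ whenever
$$p_c\in I_j,\quad q_c\in I_{j'},\quad j<j',\quad\text{and}\quad p_i,q_i\in J_i\ \text{ for all }i\ne c.$$

**Lemma 4.5 (General gates).** Let $m\ge3$. If $P\subset\mathbb R^m$ is $s$-hard for $(m-1)$-ary networks, then some stack of at least $m$ copies of $P$ is $(s+1)$-hard for them.

*Proof.* Put $k=m-1$ and $N=|P|$, and fix an axis $e$. A *pattern* assigns a unit interval inside $[0,k(kN+1)]$ to each point of $P$ and each axis other than $e$. There are finitely many patterns.

For each pattern that some copy of $P$ follows, choose one such copy. Patterns do not constrain coordinate $e$, so we can place these copies in consecutive disjoint intervals along axis $e$. After a small perturbation to make all coordinates distinct, they form a stack $S_e$. Let $P'$ be the stack of the translates $S_e+eD\mathbf 1$, $e=1,\dots,m$, for a large $D$.

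A first gate $G$ ignores some axis $e$. Apply Lemma 4.4 to $G(\,\cdot+eD\mathbf 1)$, viewed as a function of the other $k$ coordinates. Consider the pattern that assigns $I_j$ on axis $c$ to the point with the $j$-th smallest $c$-coordinate, and assigns $J_i$ to all points on each axis $i\notin\{c,e\}$. Some copy of $P$ follows this pattern, so $S_e$ contains one. Its translate satisfies (3), and Lemma 4.2 applies. ∎

The next three lemmas are also proved in Appendix A. The first turns a sequence of samples into one function, built as a sum of slices.

**Lemma 4.6 (One smooth target).** Let $P_0,P_1,\dots$ be samples in $\mathbb R^m$ with $N_s\ge2^s$ points, and put
$$\delta_s=(32N_s^2)^{-(s+1)}.$$
There are a monotone, 1-Lipschitz, $C^\infty$ function $f\colon\mathbb R^m\to\mathbb R$ and copies $Q_s\subset[0,4^{-s}]^m$ of $P_s$ such that $f$ increases by at least $2\delta_s$ from each point of $Q_s$ to the next.

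The second extracts a monotone network from an interval certificate, even if the activations are not monotone.

**Lemma 4.7 (From intervals to monotone networks).** Let $n$ be a continuous network of size $s$, let $Q\subset[0,1]^m$ be finite, and put $U(x)=\max n^\sharp([0,x])$.

1. If $n$ is a KAN, then $U$ agrees on $Q$ with a monotone KAN of size at most $6s+1$.
2. If $n$ is $k$-ary with $k\ge2$, then $U$ agrees on $Q$ with a monotone $k$-ary network of size at most $2^{k+2}s+1$.

The third performs the bisection over slices.

**Lemma 4.8 (Bisection; after Hrubeš & Pudlák, 2018).** Let $F\colon[-1,1]^d\to\mathbb R$ be monotone and 1-Lipschitz, and let $0<\delta\le1$. Some continuous monotone KAN of size at most $(2d-1)\lceil\log(6/\delta)\rceil^{d-1}$ is within $\delta$ of $F$.

We can now prove the main results.

*Proof of Theorem 1.1, part 2.* It suffices to treat $m=2$. For larger $m$, let $f$ ignore the other inputs and fix them to zero.

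Start from (2) and iterate Lemma 4.3. This gives $s$-hard samples with $N_0=3$ and $2N_s\le N_{s+1}\le4N_s^2$. Hence $N_s\ge2^s$ and $4N_s\le12^{2^s}$. Take $f$, $Q_s$ and $\delta_s$ from Lemma 4.6. Then
$$\log(1/\delta_s)=(s+1)\log(32N_s^2)\le(s+1)2^{s+4}\le2^{2s+4}.$$

Suppose a monotone KAN of size at most $s$ is within $\delta$ of $f$ on $Q_s$. If $\delta<\delta_s$, it sorts $Q_s$, which is impossible. So $\delta\ge\delta_s$, and
$$\log\log(1/\delta)\le2s+4.\tag{4}$$
This proves the bound for monotone KANs.

Now let a KAN $n$ of size $s$ $\delta$-certify $f$. Since $f$ is monotone, $\max f([0,x])=f(x)$ for $x\in[0,1]^m$. By (1),
$$f(x)-\delta\le n(x)\le U(x)\le f(x)+\delta.\tag{5}$$
By Lemma 4.7, a monotone KAN of size at most $6s+1$ is within $\delta$ of $f$ on $Q_{6s+1}$. Applying (4) with $6s+1$ in place of $s$ gives $\log\log(1/\delta)\le12s+6$. ∎

*Proof of Theorem 1.2.* Start from (2), iterate Lemma 4.5, and apply Lemma 4.6. Every monotone $(m-1)$-ary network of size at most $s$ fails to sort $Q_s$, so its error on $Q_s$ is at least $\delta_s$. In particular, no finite composition equals $f$. By (5) and Lemma 4.7, a continuous $(m-1)$-ary network of size $s$ can $\delta$-certify $f$ only if $\delta\ge\delta_{s'}$, where $s'=2^{m+1}s+1$. ∎

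*Proof of Theorem 1.1, part 1.* Baader et al. describe a slice by all boxes on which $f$ exceeds its level. We collect these descriptions, for all levels, into one function on $\Gamma\times\Gamma$:
$$F(y,z)=\sup\bigl\{\min f(C)\;:\;C=[c^-,c^+]\subseteq\Gamma,\ c^-\le y,\ -c^+\le z\bigr\}.$$
(It is a tight decomposition function in the sense of Yang and Ozay, 2019.) The box $C=\Gamma$ is always admissible, and $F$ is monotone.

If $(y,z)$ moves by at most $\eta$, enlarge an admissible box by $\eta$ on every side and intersect it with $\Gamma$. The new box is admissible for the new point, and its minimum is smaller by at most $\eta$. So $F$ is 1-Lipschitz.

Let $B=[a,b]\subseteq\Gamma$. The boxes admissible for $(a,-b)$ are those containing $B$, so $F(a,-b)=l$. The boxes admissible for $(b,-a)$ are those meeting $B$, including the single points of $B$. So $F(b,-a)=u$.

Let $M$ approximate $F$ as in Lemma 4.8, with $d=2m$, and put $n(x)=M(x,-x)$. Absorbing the negations makes $n$ a KAN of the same size. All gates of $M$ are monotone, so by induction each non-input node $v$ receives the interval $[v(a,-b),v(b,-a)]$. Hence
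$$n^\sharp(B)=[M(a,-b),\,M(b,-a)].$$
These endpoints are within $\delta$ of $l$ and $u$, which gives (1). ∎

Appendix A adds three extensions. The certification lower bounds hold even for $\ell_\infty$ balls of one fixed radius. Bounded size fails for a generic continuous monotone function. It also fails for monotone binary classification in three dimensions.

## 5 Conclusion

The Kolmogorov–Arnold theorem has no counterpart for interval-certified networks or for monotone networks. In both settings the size must grow with the accuracy, even if the gates are arbitrary functions of all but one variable. For interval certification of Lipschitz functions by KANs, the worst-case growth is at least doubly logarithmic and at most polylogarithmic. It remains to find the exact rate, and to decide whether a stronger relaxation restores bounded size.

## A Proofs for the Size Bounds

*Proof of Lemma 4.4.* Put $R=kN$. For $a\in\{1,\dots,R\}^k$ and $t=1,\dots,k+1$, define
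$$z^t(a)_i=ka_i+((i-t)\bmod k).$$
The step from $z^c(a)$ to $z^{c+1}(a)$ raises coordinate $c$ from $ka_c$ to $ka_c+k-1$, and lowers every other coordinate by 1. Since $z^{k+1}(a)=z^1(a)$, some $c\in\{1,\dots,k\}$ satisfies
$$G(z^c(a))\le G(z^{c+1}(a)).$$
Color $a$ with such a $c$.

Some color $c$ occurs at least $R^k/k$ times. There are $R^{k-1}$ lines in direction $c$, so one of them contains $N$ indices $a^1,\dots,a^N$ of color $c$, listed by increasing $c$-coordinate. Set
$$I_j=(ka^j_c-1,\ ka^j_c),\qquad J_i=\bigl(z^{c+1}(a^1)_i,\ z^c(a^1)_i\bigr)\quad(i\ne c).$$
The indices agree outside coordinate $c$, so $J_i$ is unchanged if $a^1$ is replaced by any $a^j$.

Take $p,q$ as in the statement. Then $p\le z^c(a^j)$. Also $q_c>ka^{j'}_c-1\ge ka^j_c+k-1$, so $q\ge z^{c+1}(a^j)$. Therefore
$$G(p)\le G(z^c(a^j))\le G(z^{c+1}(a^j))\le G(q).\qquad∎$$

*Proof of Lemma 4.6.* Fix $s$ and write $N=N_s$. Replace $P_s$ by its copy $(p^1,\dots,p^N)$ with coordinates in $\{1/N,\dots,1\}$. Let $\operatorname{clip}$ denote clipping to $[0,1]$. Define one-sided bumps and a sum of $N$ slices:
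$$\phi_j(x)=\min_i\operatorname{clip}\bigl(N(x_i-p^j_i)+1\bigr),\qquad g_s(x)=\frac1{N^2}\sum_{t=1}^N\max_{j\ge t}\phi_j(x).$$
We have $\phi_j(p^l)=1$ if $p^j\le p^l$, and $\phi_j(p^l)=0$ otherwise. Thus slice $t$ equals 1 at $p^l$ if $t\le l$, and 0 otherwise. This gives $g_s(p^l)=l/N^2$. The function $g_s$ is monotone, 1-Lipschitz and $[0,1]$-valued. It is constant on $\{x\le0\}$ and on $\{x\ge\mathbf 1\}$.

Fix a smooth probability density supported in $[-1,1]^m$. Let $\tilde g_s$ be the convolution of $g_s$ with this density rescaled to radius $h_s=1/(4N^2)$. Then $\tilde g_s$ is smooth, monotone, 1-Lipschitz and within $h_s$ of $g_s$. Consequently,
$$\tilde g_s(p^{l+1})-\tilde g_s(p^l)\ge2h_s.$$
It is constant on $\{x\le-\mathbf 1\}$ and on $\{x\ge2\cdot\mathbf 1\}$. Its derivatives of order $j$ are bounded by $C_jh_s^{-j}$, with $C_j$ independent of $s$.

Put
$$T_s(x)=4^{s+1}x-2\cdot\mathbf 1,\qquad\varepsilon_s=8^{-(s+1)}h_s^s,\qquad f=\sum_{s\ge0}\varepsilon_s\,\tilde g_s\circ T_s.$$
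The order-$j$ derivatives of term $s$ are bounded by $C_j4^{(s+1)j}h_s^{s-j}$. Since $h_s\le2^{-s}$, these bounds are summable for every $j$, so $f$ is $C^\infty$. It is monotone, with Lipschitz constant at most $\sum_s2^{-(s+1)}=1$.

Let $Q_s=T_s^{-1}(P_s)\subset4^{-(s+1)}[2,3]^m$. On $Q_s$ we have $T_t\ge6\cdot\mathbf 1$ for $t>s$, and $T_t\le-\mathbf 1$ for $t<s$. So every term other than term $s$ is constant on $Q_s$. From one point of $Q_s$ to the next, $f$ therefore increases by at least $2\varepsilon_sh_s=2\delta_s$. ∎

*Proof of Lemma 4.7.* Every box $[0,x]$ contains the origin. The interval of a node $v$ can thus be written as
$$[v(0)-\lambda_v(x),\ v(0)+\rho_v(x)],\qquad\lambda_v,\rho_v\ge0.$$
We compute all $\lambda_v$ and $\rho_v$ by monotone operations. For input $i$, they are $0$ and $x_i$.

Let $\varphi$ be continuous. Its maximum over the interval of $v$ is $\max\{\varphi^-(\lambda_v),\varphi^+(\rho_v)\}$, where
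$$\varphi^-(t)=\max\varphi([v(0)-t,v(0)]),\qquad\varphi^+(t)=\max\varphi([v(0),v(0)+t]).$$
These functions are monotone for $t\ge0$, and we extend them as constants to $t<0$. Applying the same formula to $-\varphi$ gives the negated minimum of $\varphi$.

In a KAN, each of $\lambda_v$ and $\rho_v$ thus costs two binary maxima and one addition, besides monotone univariate functions. The output costs one more maximum. This makes $6s+1$ binary operations.

On $Q$, a maximum can be replaced by one addition. Let $V$ be the finite set of values taken by its arguments $a,b$, and let $r(t)=|V\cap(-\infty,t]|$. With $\mu=\max(a,b)$,
$$3^{r(\mu)}<3^{r(a)}+3^{r(b)}<3^{r(\mu)+1}.$$
Hence $\mu$ is a monotone function of $3^{r(a)}+3^{r(b)}$. This proves part 1.

For a $k$-ary gate, split the product of its argument intervals into $2^k$ boxes at the values the arguments take at the origin. The maximum of the gate on each box is a monotone function of $k$ quantities, one $\lambda$ or $\rho$ per argument. Combining these maxima takes $2^k-1$ binary maxima. The negated minimum is handled in the same way. Each node costs fewer than $2^{k+2}$ gates, and the output costs one more. This proves part 2. ∎

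*Proof of Lemma 4.8.* Let $r=\lceil\log(6/\delta)\rceil$, $K=2^r$ and $X=\{1,\dots,K-1\}$.

**Claim.** Let $J\subset\mathbb Z$ be finite, and let $H_j\colon X^d\to\{0,\dots,K-1\}$ be monotone for each $j\in J$. Then
$$T(j,x)=Kj+H_j(x)$$
is computed on $J\times X^d$ by a continuous monotone KAN of size at most $(2d-1)r^{d-1}$.

For $d=1$, $T$ is a monotone function of $Kj+x$, so one addition suffices.

Let $d\ge2$, and put $j_t=\lfloor T/2^{r-t}\rfloor$. This is the index of the slice of height $2^{r-t}$ that contains $T$. In particular, $j_0=j$ and $j_r=T$. A possible value $i$ of $j_t$ determines $j=\lfloor i/2^t\rfloor$. For such an $i$ and $t<r$, let $b_i(x)$ be the indicator of
$$T(\lfloor i/2^t\rfloor,x)\ge(2i+1)2^{r-t-1}.$$
Then $b_i$ is monotone on $X^d$, and $j_{t+1}=2j_t+b_{j_t}(x)$.

Write $x=(x',x_d)$, and let $C_i(x')$ count the $\xi\in X$ with $b_i(x',\xi)=1$. The function $C_i$ is monotone with values in $\{0,\dots,K-1\}$. Moreover, $b_i(x)=1$ exactly when $C_i(x')+x_d\ge K$. Since this sum lies in $[1,2K-2]$,
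$$j_{t+1}=\left\lfloor\frac{\bigl(Kj_t+C_{j_t}(x')\bigr)+Kj_t+x_d}{K}\right\rfloor.$$
By induction, the inner bracket costs at most $(2d-3)r^{d-2}$ additions. The rest costs two additions and a monotone function on finitely many integers, which we interpolate linearly. The $r$ rounds together cost at most $(2d-1)r^{d-1}$. This proves the claim.

Now put $\eta=2/(K-2)\le\delta/2$ and $\tau(x)=-\mathbf 1+\eta(x-\mathbf 1)$. The map $\tau$ sends $[1,K-1]^d$ onto $[-1,1]^d$. Apply the claim with $J=\{0\}$ and
$$H_0(x)=\bigl\lfloor(F(\tau x)-F(-\mathbf 1))/\eta\bigr\rfloor\in\{0,\dots,K-2\}.$$
Fixing $j=0$ and rescaling the inputs and the output gives a continuous monotone KAN $M$ with $F-\eta\le M\le F$ on the grid $\tau(X^d)$.

Every $y\in[-1,1]^d$ lies between grid points $y^-\le y\le y^+$ at distance at most $\eta$ from $y$. Hence
$$F(y)-2\eta\le M(y^-)\le M(y)\le M(y^+)\le F(y)+\eta.\qquad∎$$

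**Corollary A.1 (One radius).** Fix $0<\epsilon\le\frac12$. For all sufficiently small $\delta$, the certification lower bounds of Theorems 1.1 and 1.2 hold under a weaker requirement: $|n-f|\le\delta$ on $\Gamma$, and $\max n^\sharp(B)\le\max f(B)+\delta$ for every $\ell_\infty$ ball $B\subseteq\Gamma$ of radius $\epsilon$.

*Proof.* For $x\in[0,2\epsilon]^m$, the ball $[x-2\epsilon\mathbf 1,x]$ lies in $\Gamma$ and contains $[0,x]$. So (5) holds at $x$. Choose $t_0$ with $4^{-t_0}\le2\epsilon$, and let $s'$ be the size bound from Lemma 4.7. Using $Q_t$ with $t=\max(s',t_0)$ gives $\delta\ge\delta_t$. If $\delta<\delta_{t_0}$, this is the same conclusion $\delta\ge\delta_{s'}$ as before. ∎

**Corollary A.2 (Generic targets).** Consider the continuous monotone functions on $\Gamma$ with the uniform metric. Those that are uniform limits of monotone KANs of bounded size form a meagre set if $m\ge2$. The same holds for monotone $(m-1)$-ary networks if $m\ge3$.

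*Proof.* The set $\mathcal A_s$ of limits of networks of size at most $s$ is closed. Let $g$ be continuous and monotone, and let $f$ be the corresponding hard function. Let $\pi_\eta$ apply the monotone map $t\mapsto\min(t,0)+\max(t-\eta,0)$ to each coordinate.

The monotone functions $g\circ\pi_\eta+\eta f$ converge uniformly to $g$ as $\eta\to0$. On $[0,\eta]^m$ they equal $g(0)+\eta f$, so they sort $Q_t$ for all large $t$. Any sufficiently close approximation does too, so they lie outside $\mathcal A_s$. Hence each $\mathcal A_s$ is nowhere dense. ∎

**Corollary A.3 (Binary labels).** For every $s$, there are at most $36^{2^s}$ points in $\mathbb R^3$, with monotone binary labels, such that no monotone KAN of size at most $s$ scores every positive point above every negative point.

*Proof.* For $s=0$, use (2) and label only the first point positive.

Given a labelled set of $N$ points for size $s$, carry out the construction of Lemma 4.3 once for each pair of axes. Copies inherit their labels. Along the remaining axis, place the copies in disjoint intervals in the reverse of their stack order. Points in different copies are then incomparable. Translate the three constructions by large distinct multiples of $(1,-1,1)$, so that they are also mutually incomparable. The labels are therefore monotone, and there are at most $12N^2$ points.

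A first gate reads at most two axes, so it satisfies (3) on a copy in the corresponding construction. Deleting it as in Lemma 4.2 proves the statement for $s+1$. Finally, $N_0=3$ and $N_{s+1}\le12N_s^2$ give $12N_s\le36^{2^s}$. ∎
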